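\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{microtype}
\usepackage[utf8]{inputenc}

\newtheorem{thm}{Theorem}
\newcommand{\sgn}{\mathop{\mathrm{sgn}}}
\newcommand{\diag}{\mathop{\mathrm{diag}}}

\begin{document}

\title{Global stability of the linear-quadratic Cournot oligopoly
by means of the Gini mean difference}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof that the Cournot equilibrium attracts all positive
trajectories of the oligopoly system of Krawiec, Stachowiak and Szyd{\l}owski,
in which the growth rate of each firm is proportional to its marginal profit.
The inverse demand is linear with slope $-b<0$, and the costs are quadratic
with leading coefficients $e_i>-b/2$. The number of firms and their positive
speeds of adjustment are arbitrary. We compare the market price with the
threshold prices at which the marginal profits vanish. A weighted Gini mean
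difference of these prices pays for every change of output, so each trajectory
has finite length and converges. The argument needs no prior knowledge of the
equilibrium and no invariance principle, and it treats interior and boundary
equilibria together. An interior equilibrium is a stable node. For firms with
a common speed and a common linear cost coefficient below the highest market
price, the same variables give the known first integrals without any matrix
inversion.
\end{abstract}

\maketitle

\section{Introduction}

When a few firms supply one good, each of them moves the price faced by all
the others. Since Cournot \cite{Cournot}, the expected outcome has been the
equilibrium in which no firm gains by changing its output alone. For this
prediction to be useful, firms which only react to their current marginal
profits should be able to reach it. The question has a long history in
continuous time, see Hahn \cite{Hahn} and al-Nowaihi and Levine \cite{AL};
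recent results on best-response dynamics with unequal speeds are due to Ghosh
\cite{Ghosh}.

Krawiec, Stachowiak and Szyd{\l}owski \cite{KSS} studied a market with linear
demand and linear or convex quadratic costs, where marginal profits determine
the growth rates of the firms. Their central conclusion is that the Cournot
equilibrium, when it lies in the positive octant, is a stable node attracting
the whole octant. They prove the node property for three identical firms with
linear costs (their Theorem~1), using the discriminant of a cubic and the
Routh--Hurwitz criterion. They derive global attraction for ``almost
identical'' firms from first integrals built of Darboux polynomials. For three
general firms, including boundary cases in which some firms leave the market,
they state it and illustrate it with phase portraits. We return to both
problems, stability and first integrals, for any number of firms.

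The model is a symmetric Lotka--Volterra system, so the general convergence
statement is known from population dynamics, where it has two standard proofs.
The shorter one uses Volterra's logarithmic function \cite{Goh,TA}. One first
constructs the equilibrium, by solving a complementarity problem if some firms
may leave. One then builds the function around this point, finds the sign of
its derivative from the equilibrium conditions and a positive definite matrix,
checks that its sublevel sets are compact, and applies the theorem of Lyapunov
or LaSalle. The other proof uses MacArthur's quadratic potential
\cite{MacArthur}; in the version of Champagnat, Jabin and Raoul \cite{CJR} it
needs coercivity, finiteness of the set of critical points, and an argument on
limit sets. Both proofs apply to more general interaction matrices than ours.

Here we use the fact that the firms interact only through the price. The
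convergence proof then reduces to one inequality,
\[
    \sum_i |\dot q_i| \le -b\,\dot G ,
\]
where $q_i$ are the outputs and $G\ge0$ is an explicit sum of absolute values
which does not involve the equilibrium or the speeds. The inequality holds
because the sign function is monotone. Integrating it gives boundedness and
convergence at once, and the equilibrium is obtained as the limit. This is the
sense in which the proof is simpler: the preliminary construction, the
quadratic form, the compactness check and the stability theorem all drop out.
It also yields an explicit bound on the total amount of adjustment.

The ingredients have precedents. Grossberg \cite{Grossberg} studied the
convergence of competitive systems coupled through a single common level. In
our variables the oligopoly becomes a consensus system which preserves a
weighted average. Hendrickx and Tsitsiklis \cite{HT} proved convergence and
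finite total variation for a class containing such systems, by means of
monotone sums of the sorted coordinates. That is the closest earlier argument,
and after our change of variables their theorem would also give finite length.
We do not use it, since summing over pairs avoids the sorting and takes one
line. The Gini coefficient appears as a Lyapunov functional for a model of
asset exchange in \cite{BJM}. The differences of reciprocals in Section~4 were
used by Petrera and Suris \cite{PS} for the generalized Kovalevskaya system.
What we add is the passage from the oligopoly to price variables and the
resulting direct proof.

\section{The oligopoly model}

\subsection{General model}

Firms $i=1,\dots,n$ produce outputs $q_i\ge0$ with sum $Q$. The price is
$p=a-bQ$, and firm $i$ earns
\[
    \Pi_i = p\,q_i-(c_i+d_iq_i+e_iq_i^2).
\]
The dynamics considered in \cite{KSS} is
$\dot q_i=\alpha_iq_i\,\partial\Pi_i/\partial q_i$. We assume throughout that
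\begin{equation}\label{hyp}
    b>0,\qquad \alpha_i>0,\qquad k_i:=b+2e_i>0 ,\qquad i=1,\dots,n .
\end{equation}
This includes the costs with $e_i\ge0$ for which stability is discussed in
\cite{KSS}.

Introduce $n+1$ prices and their positive weights,
\begin{equation}\label{prices}
    x_0=p,\quad w_0=\frac1b,\qquad\qquad
    x_i=d_i+k_iq_i,\quad w_i=\frac1{k_i}\quad(i\ge1).
\end{equation}
Then $\partial\Pi_i/\partial q_i=x_0-x_i$, so $x_i$ is the threshold price
above which firm $i$ expands. The system reads
\begin{equation}\label{sys}
    \dot q_i=\alpha_iq_i\,(x_0-x_i),\qquad i=1,\dots,n ,
\end{equation}
and the definitions (\ref{prices}) give
\begin{equation}\label{flux}
    w_i\dot x_i=\dot q_i\quad(i\ge1),\qquad\qquad
    w_0\dot x_0=-\sum_{i=1}^n\dot q_i .
\end{equation}
Positive outputs stay positive, because
\begin{equation}\label{exp}
    q_i(t)=q_i(0)\exp\int_0^t\alpha_i\,(x_0-x_i)\,ds .
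\end{equation}

\subsection{Identical and almost identical firms}

Following \cite{KSS}, we call the firms almost identical if $\alpha_i=\alpha$
and $d_i=d<a$ for all $i$, while the $e_i$ may differ. They are identical if
the $e_i$ coincide too. We write $\bar a=a-d$.

\section{Analysis of the model's dynamics}

\subsection{General model}

The profit $\Pi_i$ is concave in $q_i$, with second derivative $-(b+k_i)$.
Hence $q\ge0$ is a Cournot (Nash) equilibrium exactly when, for every $i\ge1$,
\begin{equation}\label{nash}
    x_0\le x_i,\qquad\text{and}\qquad q_i=0\ \text{ if }\ x_0<x_i .
\end{equation}
These conditions say that $q_i=w_i\max(p-d_i,0)$, and so they force
\begin{equation}\label{price}
    p+b\sum_{i=1}^n w_i\max(p-d_i,0)=a .
\end{equation}
The left-hand side is strictly increasing in $p$. Thus there is at most one
equilibrium.

Up to normalization, the weighted Gini mean difference of the prices is
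\begin{equation}\label{gini}
    G(q)=\sum_{0\le i<j\le n}w_iw_j\,|x_i-x_j| .
\end{equation}

\begin{thm}\label{main}
Under assumptions (\ref{hyp}) there is exactly one Cournot equilibrium
$q^*\ge0$, and the following hold.
\begin{itemize}
\item[(a)] Every solution of (\ref{sys}) with all $q_i(0)>0$ exists for all
$t\ge0$ and converges to $q^*$. Its length satisfies
\begin{equation}\label{length}
    \int_0^\infty\sum_{i=1}^n|\dot q_i|\,dt\le b\,\bigl[G(q(0))-G(q^*)\bigr].
\end{equation}
\item[(b)] The point $q^*$ is Lyapunov stable with respect to positive initial
conditions.
\item[(c)] If all $q_i^*>0$, then $q^*$ is a stable node: its Jacobian matrix
is diagonalizable, with real negative eigenvalues.
\end{itemize}
\end{thm}

\subsection{Lyapunov function: proof of (a) and (b)}

Put $\sgn0=0$. If $y(t)$ is a $C^1$ function, then $|y|$ is locally Lipschitz
and has derivative $\dot y\sgn y$ except at the simple zeros of $y$, which are
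isolated. Along a positive solution we therefore have, for almost every $t$,
by (\ref{flux}),
\begin{equation}\label{key}
\begin{aligned}
    \dot G&=\sum_{i=0}^n w_i\dot x_i\sum_{j=0}^n w_j\sgn(x_i-x_j)\\
    &=-\sum_{i=1}^n\dot q_i\sum_{j=0}^n
      w_j\bigl[\sgn(x_0-x_j)-\sgn(x_i-x_j)\bigr]
    \;\le\;-\frac1b\sum_{i=1}^n|\dot q_i| .
\end{aligned}
\end{equation}
Indeed, as $\sgn$ is nondecreasing, each bracket is zero or has the sign of
$x_0-x_i$, which by (\ref{sys}) is the sign of $\dot q_i$. So we may discard
all terms except those with $j=0$, where the bracket equals
$\sgn(x_0-x_i)=\sgn\dot q_i$.

Integrating (\ref{key}), we get
\begin{equation}\label{int}
    \int_0^T\sum_{i=1}^n|\dot q_i|\,dt
    \le b\,\bigl[G(q(0))-G(q(T))\bigr]\le b\,G(q(0)) .
\end{equation}
The trajectory has finite length. It therefore exists for all $t\ge0$ and has
a finite limit.

By (\ref{exp}), if $x_0-x_i$ had a positive limit then $q_i$ would tend to
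infinity, and if it has a negative limit then $q_i$ tends to zero. Thus the
limit point satisfies (\ref{nash}). An equilibrium $q^*$ therefore exists, and
by uniqueness it is the limit of every positive solution. Letting $T\to\infty$
in (\ref{int}) gives (\ref{length}), which proves (a).

For every $t\ge0$, the distance $\sum_i|q_i(t)-q_i^*|$ is at most the length
of the trajectory. By (\ref{length}) and the continuity of $G$, this length
tends to zero as $q(0)\to q^*$. This proves (b). \qed

\subsection{Local stability analysis: proof of (c)}

This step is standard linear algebra. At an interior equilibrium $x_0=x_i$ for
all $i$, so the Jacobian matrix of (\ref{sys}) is $M=-DA$, where
\[
    D=\diag(\alpha_iq_i^*),\qquad
    A=\diag(k_i)+b\,\mathbf{1}\mathbf{1}^T,\qquad
    \mathbf{1}=(1,\dots,1)^T .
\]
The matrix $M$ is similar to $-D^{1/2}AD^{1/2}$, which is symmetric and
negative definite. \qed

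\medskip
For three identical firms with linear costs and $\alpha=1$, equation
(\ref{price}) gives $q_i^*=\bar a/(4b)$. Then
$M=-\frac{\bar a}{4}(\mathbb{I}+\mathbf{1}\mathbf{1}^T)$ has eigenvalues
$-\bar a$, $-\bar a/4$, $-\bar a/4$. This is Theorem~1 of \cite{KSS}.

\subsection{Invariant submanifolds}

By (\ref{exp}) every coordinate face is invariant, and on it (\ref{sys}) is
the same model with fewer firms. Theorem~\ref{main} applies to each of these
smaller markets, in particular to the duopolies and monopolies.

The point called $E_8$ in \cite{KSS} is the solution of $x_0=x_1=x_2=x_3$.
Whenever its coordinates are nonnegative it satisfies (\ref{nash}) and so
equals $q^*$. Part (a) thus covers the interior case I and the boundary cases
IIa and IIb of that paper. If $E_8$ has a negative coordinate, part (a) still
applies, and $q^*$ lies on a face.

\section{The first integral analysis}

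\subsection{Almost identical firms}

Let the firms be almost identical, let $p^*$ be the equilibrium price, and put
$W=\sum_{j=0}^nw_j$. Equation (\ref{price}) gives $p^*-d=\bar a/(bW)>0$, so
$q^*$ is interior. On the positive orthant define
\[
    z_i=\frac1{k_iq_i},\qquad
    H=\prod_{j=1}^nq_j^{\,w_j/W},\qquad
    \mu=\alpha(p^*-d)=\frac{\alpha\bar a}{bW}.
\]

\begin{thm}\label{integrals}
For almost identical firms satisfying (\ref{hyp}), the functions
\[
    J_{ij}=\mathrm{e}^{\mu t}\,(z_i-z_j)\,H
\]
are constant along positive solutions. For $n\ge3$, the functions
\[
    I_j=\frac{z_j-z_1}{z_2-z_1},\qquad j=3,\dots,n,
\]
are functionally independent rational first integrals on the set $z_1\ne z_2$,
and they reduce the system there to dimension two. The hyperplanes
$k_iq_i=k_jq_j$ are invariant, and $k_iq_i-k_jq_j=O(\mathrm{e}^{-\mu t})$
along every positive solution.
\end{thm}

Since $x_i=d+1/z_i$, system (\ref{sys}) says that all the $z_i$ solve the same
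linear equation, $\dot z_i=\alpha-\alpha(p-d)z_i$. Hence
\begin{equation}\label{diff}
    \frac{d}{dt}(z_i-z_j)=-\alpha(p-d)(z_i-z_j).
\end{equation}
So the sets $z_i=z_j$ are invariant and the ratios $I_j$ are constant. They
are independent because $z_1,z_2,I_3,\dots,I_n$ are coordinates where
$z_1\ne z_2$. Substituting $z_j=z_1+I_j(z_2-z_1)$ leaves two equations.

By (\ref{flux}) the sum $\sum_{j=0}^nw_jx_j$ is constant along a solution, and
its limit is $Wp^*$. Therefore
\[
    \frac{\dot H}{H}=\frac{\alpha}{W}\sum_{j=0}^nw_j(p-x_j)=\alpha(p-p^*).
\]
Together with (\ref{diff}) this gives $\dot J_{ij}=0$. Finally,
\[
    k_iq_i-k_jq_j=-\mathrm{e}^{-\mu t}J_{ij}\,\frac{k_ik_jq_iq_j}{H},
\]
and the last factor has a finite limit by Theorem~\ref{main}. \qed

\medskip
The polynomials $k_iq_i-k_jq_j$ are, up to a constant factor, the additional
linear Darboux polynomials of \cite{KSS}. After the rescaling of time used
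there, the $J_{ij}$ are constant multiples of the time-dependent integrals
obtained there by inverting the interaction matrix. For $n=3$, the rational
integral of that paper is
\[
    \frac{q_3(k_1q_1-k_2q_2)}{q_1(k_2q_2-k_3q_3)}
    =\frac{k_1}{k_3}\,\frac1{I_3-1}.
\]

\subsection{Analytic first integrals}

For completeness we recall the other numbered theorem of \cite{KSS}. Its proof
is Poincar\'e's classical argument, and we claim no simplification of it. Put
$f_i=\alpha_i(a-d_i)$, so that $\dot q_i=f_iq_i+O(|q|^2)$. Suppose that $I$ is
a nonconstant first integral of the general system, analytic at the origin,
and let $q_1^{\nu_1}\cdots q_n^{\nu_n}$ be a monomial of least positive degree
occurring in $I$. Its coefficient in $\dot I$ is its coefficient in $I$
multiplied by $\sum_i\nu_if_i$. Hence $\sum_i\nu_if_i=0$, and the $f_i$ are
linearly dependent over the nonnegative integers.

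\section{Conclusions}

Under assumptions (\ref{hyp}), the convergence of the oligopoly to its Cournot
equilibrium follows from the single inequality (\ref{key}). We close with
three comments on its scope.
\begin{itemize}
\item The total adjustment $\sum_i\int_0^\infty|\dot q_i|\,dt$ is at most
$b\,G(q(0))$, however fast or slow the individual firms are.
\item Only the signs of the $\dot q_i$ enter (\ref{key}). Parts (a) and (b) of
Theorem~\ref{main} therefore hold for continuous time-dependent speeds
$\alpha_i(t)>0$ with $\int_0^\infty\alpha_i\,dt=\infty$, by the same proof.
Volterra's function, which has weights $1/\alpha_i$, does not directly cover
this case.
\item The proof relies on the relations (\ref{flux}), which come from the
linear demand for a single good. We make no claim about other demand
functions, nor about the conjecture of \cite{KSS} on Darboux polynomials of
higher degree.
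\end{itemize}

\end{document}
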